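\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\logit}{\operatorname{logit}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\eps}{\varepsilon}

\title{Logistic Regression from a Contingency Table and Unlabeled Covariates
\,---\, A Sharp Worst-Case Threshold under Bounded Within-Cell Odds Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
National HIV surveys do not observe whether an infection is recent, and the cohorts that do observe it often publish only summary tables. Sheng, Li, Bao and Li fit an individual-level logistic regression to such a table and an unlabeled survey. They assume that the coefficients are identified, and they maximize a nonconcave likelihood by local search. We determine when a correct fit can be guaranteed. Suppose that the survey gives the covariate distribution in each cell, and that the odds of two people in one cell differ by at most a known factor $\Gamma>1$. Let $\rho$ be the smallest canonical correlation between the covariates and the cell indicators, which is computed without labels. For any number $d\ge3$ of coefficients, three transitions occur at $\rho=Q=(\Gamma-1)/(\Gamma+1)$. First, the coefficients are identified for every survey with $\rho\ge Q$, and no smaller constant suffices. Second, for tables of effective size $M\ge d$ whose cells are not too sparse, the minimax root mean squared error of the individual log-odds, in the worst case over surveys, is
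\[
\sqrt{(\rho-Q)^2+\sqrt{d/M}}-(\rho-Q)
\]
up to factors depending only on $\Gamma$. A polynomial-time estimator attains this rate. Third, for $\rho<Q$ there are identified instances on which maximum likelihood is accurate, but on which no polynomial-time estimator reliably has error below a constant multiple of $Q-\rho$, unless $\mathrm{NP}=\mathrm{RP}$. For an arbitrary survey, exhaustive search is needed only along the directions whose canonical correlation is below $Q$ plus a fixed margin.
\end{abstract}

\section{Introduction}

HIV programs need to know where new infections occur. Household surveys such as the Population-based HIV Impact Assessment (PHIA) record biomarkers and many other covariates, but not the date of infection. Cohort studies do know which infections are recent, but their published results typically relate recency to only one or two discretized biomarkers. \citet{Sheng} join the two sources. They average an individual-level logistic model over the survey participants in each cell of the published table, and match these averages to the observed cell rates. The model may contain covariates that the table never mentions. Its fitted probabilities are then aggregated by age, sex and area.

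Two questions decide whether such a fit can be trusted. The first is whether a different coefficient vector would produce the same table. \citet{Sheng} exclude this by their Condition A2, for which they give a necessary count of degrees of freedom but no sufficient criterion. The second is whether the right vector can be found. The likelihood is not concave, and they maximize it by the Nelder--Mead method. An analyst would like to settle both questions from the unlabeled data, before fitting anything.

We show that, in the worst case, the two questions have the same answer. Assume that the survey gives the covariate distribution in each cell, and that odds ratios between members of a cell are at most $\Gamma$. Let $\rho^2$ be the smallest fraction of variance that the cells explain, over all linear combinations of the covariates. The dividing line is
\[
\rho=\frac{\Gamma-1}{\Gamma+1},
\]
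which is Yule's $Q$ for the odds ratio $\Gamma$. Above the line, the coefficients are identified for every survey, and a simple iteration finds them from any admissible starting point. On the line they are still identified, but the worst-case rate slows from a square root to a fourth root. Below it, there are surveys for which exponentially many coefficient vectors give the same table. There are also surveys for which the vector is unique, but approximating it is NP-hard under randomized reductions. The line does not depend on the dimension, and the positive results need no smoothness or genericity of the covariate distribution.

The same averaged likelihood appears in aggregate-data epidemiology \citep{Richardson,Prentice,Jackson} and in multilevel network meta-regression \citep{Phillippo}. It is a familiar principle in that literature that covariates should vary much more between groups than within them. Our results say exactly how much more is needed for a guarantee. For regression with fused data, \citet{Evans} develop asymptotic theory under a nonsingular Jacobian. General results on global identification \citep{Komunjer} and global convergence \citep{Forneron} require conditions on the Jacobian throughout the parameter space, whereas our criterion is one eigenvalue. In learning from label proportions \citep{Quadrianto}, efficient methods exist for small random bags \citep{Busa}, and hardness is known for deterministic classifiers on adversarial inputs \citep{Saket,Fish}. To our knowledge, none of this work locates the boundary between the easy and hard cases, or gives the risk across it.

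Several ingredients come from elsewhere. The bound $\Gamma$ has the form used in sensitivity analysis by \citet{Rosenbaum}. Our estimator applies the intercept calibration of \citet{Sheng} to every cell, and then regresses. Inverting aggregate shares before a linear regression is due to \citet{Berry}, and \citet{Dominitz} study estimators defined by contractions. Our key inequality is a strengthened form of Kantorovich's inequality. Fourth-root rates under a singular Jacobian go back to \citet{Sargan}. The coincidence of a uniqueness threshold with a computational one parallels the hard-core model \citep{Weitz,Sly}, although the proofs are unrelated.

Section~\ref{sec:method} gives the model, the estimator and the theorems. Section~\ref{sec:malawi} considers what they imply for the Malawi analysis, and Section~\ref{sec:discussion} discusses their limits. All proofs are in the Appendix.

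\section{Logistic regression from a table and an unlabeled survey}
\label{sec:method}

We first describe the two data sources and define the estimator. We then treat identification, the minimax risk and computation, in that order.

\subsection{Statistical models for the two data sources}

\subsubsection{The survey}

The covariate vector $X\in\R^d$ has first coordinate $1$. In cell $k=1,\dots,K$, the weighted survey participants define a finitely supported distribution of $X$, with expectation $E_k$, variance $\Var_k$ and mean $\bar x_k$. The cells have weights $\pi_k>0$ that sum to one, for example their population shares. We call these distributions and weights a \emph{design} $\D$. The cells may come from several tables. Write $|v|_\pi^2=\sum_k\pi_kv_k^2$ for $v\in\R^K$, and put
\[
\|\beta\|_B^2=\sum_k\pi_k(\beta^T\bar x_k)^2,\qquad
\|\beta\|_W^2=\sum_k\pi_k\Var_k(\beta^TX),\qquad
\|\beta\|^2=\|\beta\|_B^2+\|\beta\|_W^2 .
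\]
Thus $\|\beta-\beta'\|$ is the root mean squared difference between two sets of individual log-odds. We assume that the covariates are not collinear, so that $\|\cdot\|$ is a norm.

The \emph{canonical correlations} of $\D$ are the square roots of the eigenvalues of the quadratic form $\|\cdot\|_B^2$ relative to $\|\cdot\|^2$. The intercept contributes the value $1$. The others are the usual canonical correlations between the covariates and the cell indicators. The smallest is
\[
\rho(\D)=\min_{\beta\ne0}\|\beta\|_B/\|\beta\| .
\]

\subsubsection{The contingency table}

Let $\sigma(u)=1/(1+e^{-u})$ and $P(Y=1\mid X)=\sigma(X^T\beta^*)$. The rate in cell $k$ is $y_k=F_k(\beta^*)$, where
\[
F_k(\beta)=E_k\,\sigma(\beta^TX).
\]
Given the cell totals $m_k$, the numbers of cases $m_k^{(1)}$ are independent and $\mathrm{Binomial}(m_k,y_k)$. Put $m_k^{(0)}=m_k-m_k^{(1)}$ and $m=\sum_km_k$. This is the conditional likelihood of \citet{Sheng}.

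Fix $\Gamma>1$ and define
\[
\Theta=\{\beta:\ \beta^T(x-x')\le\log\Gamma\text{ whenever }x,x'\text{ lie in the same cell}\},
\]
\[
Q=\frac{\Gamma-1}{\Gamma+1},\qquad s=\frac{Q}{\sqrt{1-Q^2}}=\frac{\Gamma-1}{2\sqrt\Gamma}.
\]
The set $\Theta$ is a polyhedron. It does not restrict odds ratios between different cells, and it allows the outcome to be arbitrarily rare. Unless we say otherwise, $c$ and $C$ are positive constants that depend only on $\Gamma$.

\subsection{Coefficient estimation}

The input is a vector $\ell\in\R^K$ of cell log-odds. For table data we take
\begin{equation}\label{eq:logit}
\ell_k=\log\frac{m_k^{(1)}+1/2}{m_k^{(0)}+1/2}.
\end{equation}
For given slopes, exactly one intercept reproduces the rate of cell $k$. Accordingly, define $h_k(\beta)$ and the \emph{calibration residual} $R_k(\beta)$ by
\begin{equation}\label{eq:calibrate}
E_k\,\sigma\{h_k(\beta)+\beta^T(X-\bar x_k)\}=\sigma(\ell_k),\qquad
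R_k(\beta)=h_k(\beta)-\beta^T\bar x_k .
\end{equation}
Then $R_k(\beta)=0$ if and only if $F_k(\beta)=\sigma(\ell_k)$. Starting from any $\beta^{(0)}\in\Theta$, such as zero, we repeat
\begin{equation}\label{eq:iterate}
\beta^{(j+1)}\in\operatorname*{arg\,min}_{\beta\in\Theta}\ \sum_k\pi_k\{h_k(\beta^{(j)})-\beta^T\bar x_k\}^2 .
\end{equation}
Each round solves $K$ monotone scalar equations and one convex quadratic program, so it takes polynomial time. From a zero start, the first round is a constrained ecological regression of the cell log-odds on the cell means. Later rounds correct its aggregation bias.

\subsection{The identification threshold}

\begin{theorem}\label{thm:id}
Let $0<\rho<1$.
\begin{enumerate}
\item[(a)] If $\rho(\D)\ge Q$, then $F$ is one-to-one on $\Theta$. If $\rho(\D)\ge\rho>Q$, then for every $\ell$ the map \eqref{eq:iterate} is a contraction in $\|\cdot\|_B$ with factor $s\sqrt{1-\rho^2}/\rho<1$, and
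\begin{equation}\label{eq:certificate}
\|\beta-\beta'\|\le\frac{|R(\beta)-R(\beta')|_\pi}{\rho-s\sqrt{1-\rho^2}}\qquad\text{for all }\beta,\beta'\in\Theta .
\end{equation}
No smaller constant in \eqref{eq:certificate} is valid for all such designs.
\item[(b)] If $\rho<Q$, then for every $d\ge3$ there is a design with $\rho(\D)\ge\rho$ on which $2^{d-2}$ distinct vectors in $\Theta$ have identical cell rates. It has $2d-2$ cells, each with at most two points.
\item[(c)] For every $\rho$ there are a design with $\rho(\D)\ge\rho$ and a vector $\beta^*\in\Theta$ for which the population log-likelihood $\sum_k\pi_k[y_k\log F_k(\beta)+(1-y_k)\log\{1-F_k(\beta)\}]$ has a local maximum in $\R^3$ that is not global.
\end{enumerate}
\end{theorem}

See Appendix~\ref{app:id} for the proof. Part (a) can be read in reverse: any survey guarantees identification among all models whose within-cell odds ratios are at most $\{1+\rho(\D)\}/\{1-\rho(\D)\}$. When $\ell$ contains the exact log-odds and $\beta^*\in\Theta$, the fixed point of the contraction is $\beta^*$. Inequality \eqref{eq:certificate} also bounds the error of any other fit in $\Theta$ through its residual. Part (c) shows that local maximization of the likelihood can fail even far above the threshold.

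\subsection{The minimax risk across the threshold}

For $\rho\in(0,1)$, $d\ge3$ and $M\ge d$, let $\mathcal P(\rho,d,M)$ consist of all designs, cell totals and vectors $\beta^*\in\R^d$ that satisfy three conditions.
\begin{description}
\item[B1] $\beta^*\in\Theta$.
\item[B2] $\rho(\D)\ge\rho$.
\item[B3] $m_ky_k(1-y_k)\ge M\pi_k$ for every $k$, and $\sum_k\pi_k^{-1}\le8Md$.
\end{description}

\noindent\textbf{Remark}: The number $M$ is the effective size of the table. For a rare outcome it counts cases rather than subjects. The second part of B3 limits sparsity. With equal weights it reads $K^2\le8Md$.

Define the rate function
\[
\varphi(g,\eps)=\sqrt{g^2+\eps}-g .
\]

\begin{theorem}\label{thm:rate}
\begin{enumerate}
\item[(a)] Assume B1 and B2. Let $\ell$ be any vector with $|\ell-\logit F(\beta^*)|_\pi\le\eps$, where $0<\eps\le1$. Then $\|\beta^{(j)}-\beta^*\|\le C\varphi(\rho-Q,\eps)$ for all $j\ge1+1/\eps$.
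\item[(b)] For all $\rho\in(0,1)$ and $M\ge d\ge3$,
\[
c\,\varphi\Big(\rho-Q,\sqrt{d/M}\Big)\le\inf_{\hat\beta}\sup_{\mathcal P(\rho,d,M)}\big(E\|\hat\beta-\beta^*\|^2\big)^{1/2}\le C\,\varphi\Big(\rho-Q,\sqrt{d/M}\Big),
\]
where $\hat\beta$ ranges over all functions of the design and the table. The upper bound is attained by \eqref{eq:logit}--\eqref{eq:iterate} after any $j\ge1+\sqrt m$ rounds, without knowledge of $\rho$ or $M$.
\end{enumerate}
\end{theorem}

See Appendix~\ref{app:rate} for the proof. The formula contains three regimes.
\begin{center}
\begin{tabular}{|l|l|}\hline
Position of $\rho$ & Order of the minimax error\\\hline
$\rho-Q\ge(d/M)^{1/4}$ & $\sqrt{d/M}\,/\,(\rho-Q)$\\
$|\rho-Q|\le(d/M)^{1/4}$ & $(d/M)^{1/4}$\\
$Q-\rho\ge(d/M)^{1/4}$ & $Q-\rho$\\\hline
\end{tabular}
\end{center}
At a fixed distance above the threshold, the table therefore gives the usual parametric rate in both $d$ and $M$. The upper bounds pass to small areas. For a subgroup with share $w$ of the weighted survey, the average fitted probability has error at most $\|\hat\beta-\beta^*\|/(4\sqrt w)$, by the Cauchy--Schwarz inequality.

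Part (a) is deterministic, so $\eps$ can also absorb model error and differences between the survey and the cohort. For example, suppose that cell $k$ of the survey consists of $n_k$ independent draws from a population cell that obeys the odds bound, and that $\pi_k=n_k/n$. The ratios $\sigma(X^T\beta^*)/y_k$ and $\{1-\sigma(X^T\beta^*)\}/(1-y_k)$, with $y_k$ now the population rate, have mean one and lie in $[1/\Gamma,\Gamma]$. Survey sampling therefore perturbs the $k$th log-odds by at most $C/n_k$ in mean square, and contributes at most $CK/n$ to the expected value of $\eps^2$.

If the table oversamples cases from the survey population, all cell log-odds are shifted by one constant. This constant can be removed before fitting, by matching $\sum_k\pi_k\sigma(\ell_k)$ to an external estimate of the overall rate. Any remaining error again enters through $\eps$.

\subsection{The computational threshold}

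Theorem~\ref{thm:rate} leaves open the possibility that non-identification is the only obstacle below $Q$, so that assuming Condition A2 of \citet{Sheng} would remove it. The next theorem rules this out.

\begin{theorem}\label{thm:hard}
Fix $0<\rho<Q$. There is a family of designs with rational entries, $\rho(\D)\ge\rho$, $K\le3d$ and at most two points per cell, each paired with a vector $\beta^*\in\Theta$, that has the following properties when the cell totals are equal.
\begin{enumerate}
\item[(a)] No other vector in $\R^d$ has the cell rates of $\beta^*$. If $m\ge C'd^2$, then with probability at least $0.99$ the maximum likelihood estimator exists and lies within $C'd/\sqrt m$ of $\beta^*$. Here $C'$ depends only on $\Gamma$ and $\rho$.
\item[(b)] Let the cell totals be any fixed positive integer power of $d$. Suppose that a randomized estimator satisfies $\|\hat\beta-\beta^*\|\le c(Q-\rho)$ with probability at least $2/3$ on every member of the family. If it runs in polynomial time, then $\mathrm{NP}=\mathrm{RP}$. If it runs in time $2^{o(d)}$, then the randomized exponential time hypothesis is false.
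\end{enumerate}
\end{theorem}

See Appendix~\ref{app:hard} for the proof. The randomized exponential time hypothesis states that, for some $\delta>0$, no randomized algorithm solves 3-SAT on $n$ variables in time $O(2^{\delta n})$. The error $c(Q-\rho)$ matches, up to a constant, what \eqref{eq:iterate} achieves on large tables. The lower bounds in Theorems~\ref{thm:rate} and~\ref{thm:hard} also apply to methods that report only individual log-odds, since projecting those onto the linear model cannot increase the error.

The exponential cost comes only from the directions in which the table is weak.

\begin{theorem}\label{thm:list}
Fix $\rho_0\in(Q,1)$, and let constants depend on $\Gamma$ and $\rho_0$. Let $\D$ be any design, and let $r$ be the number of its canonical correlations below $\rho_0$. For any $\ell$ and $\zeta\in(0,1/2)$, one can compute a list of at most $(C/\zeta)^r$ points of $\Theta$ such that every $\beta\in\Theta$ lies within $C\{|R(\beta)|_\pi+\zeta\}$ of a listed point. The time is $(C/\zeta)^r\log(1/\zeta)$ times a polynomial. The listed point $\hat\beta$ with the smallest residual satisfies
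\[
|R(\hat\beta)|_\pi\le C\Big\{\inf_{\beta\in\Theta}|R(\beta)|_\pi+\zeta\Big\}.
\]
\end{theorem}

See Appendix~\ref{app:list} for the proof. Every admissible model that fits the table is close to the list, whether or not the coefficients are identified. The search has dimension $r$, however large $d$ is.

\section{Implications for the Malawi PHIA analysis}
\label{sec:malawi}

For $\Gamma=3$, $9$ and $19$, the threshold asks that the cells explain $25\%$, $64\%$ and $81\%$ of the variance of every linear combination of the covariates. A finely tabulated biomarker may meet this requirement. A covariate absent from the table will often fail it.

The final model of \citet{Sheng} includes self-reported HIV positive status, with coefficient $-1.19$. Allowing this effect between otherwise similar people requires $\Gamma\ge e^{1.19}\approx3.3$, and hence $Q\ge0.53$. Their Table~3 divides the participants into three biomarker-based strata of sizes $624$, $36$ and $45$, with self-reported positive rates of $32.9\%$, $13.9\%$ and $2.2\%$. These strata explain about $3\%$ of the variance of that covariate, a correlation of about $0.18$.

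The strata are not the cells of the fitted tables, the percentages are unweighted, and we have not analyzed the survey records. The comparison is therefore only indicative. It suggests that the self-report coefficient lies outside the range of the general guarantee. This does not show that the estimate is wrong. It does mean that uniqueness should be checked on the actual survey, which Theorem~\ref{thm:list} allows to any chosen resolution.

\section{Discussion}
\label{sec:discussion}

Under a bound on within-cell odds ratios, one number computed from unlabeled data governs worst-case identification, accuracy and computation. The criterion can also guide the choice of cells before a table is published.

Three limits should be kept in mind. First, the negative results concern the worst survey with a given $\rho$, and a particular survey below the threshold may behave well. Second, the least favorable designs have rare outcomes. If all probabilities are known to stay away from zero and one, our guarantees remain valid but the threshold may be lower. Third, $\Gamma$ is an assumption supplied by the analyst, and the uniqueness in Theorem~\ref{thm:id} is uniqueness within $\Theta$. We have not optimized the dependence of $c$ and $C$ on $\Gamma$.

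\appendix
\section{Proofs}

Put $\Delta=\log\Gamma$, so that $Q=\tanh(\Delta/2)$ and $s=\sinh(\Delta/2)$. Let $\lambda(\rho)=\rho/\sqrt{1-\rho^2}$. Then $\lambda(Q)=s$, and
\[
\rho(\D)\ge\rho\quad\Longleftrightarrow\quad\|\delta\|_B\ge\lambda(\rho)\|\delta\|_W\ \text{ for all }\delta .
\]
A variable with range at most $\Delta$ has standard deviation at most $\Delta/2$. Hence $\|\beta\|_W\le\Delta/2$ on $\Theta$.

\subsection{The calibration inequality}

Let $D=\Delta/2$, $\kappa=(\cosh D-1)/\{D(\Gamma-1)\}$, $c_0=s\kappa/16$ and
\[
\Psi(x)=sx-c_0x^2 .
\]
Since $\kappa D\le1$, the function $\Psi$ is increasing on $[0,\Delta]$. Its linear term determines the threshold. Its quadratic term determines the risk at and below the threshold.

\begin{lemma}\label{lem:key}
For every $\ell$ and all $\beta,\beta'\in\Theta$, we have $|h(\beta)-h(\beta')|_\pi\le\Psi(\|\beta-\beta'\|_W)$.
\end{lemma}

\begin{proof}
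Fix a cell and drop its index. For $t\in[0,1]$ let $\beta_t=\beta'+t(\beta-\beta')$, and put
\[
U_t=\beta_t^T(X-\bar x),\qquad L=(\beta-\beta')^T(X-\bar x),\qquad S=(EL^2)^{1/2}\le\Delta .
\]
Write $h_t=h(\beta_t)$. Implicit differentiation of \eqref{eq:calibrate} gives
\[
\dot h_t=-E(wL),\qquad w=\frac{\sigma'(h_t+U_t)}{E\sigma'(h_t+U_t)} .
\]
The function $\log\sigma'$ is $1$-Lipschitz, so $1/\Gamma\le w\le\Gamma$.

Fix $t\in(0,1)$ and let $\tau=\min(t,1-t)$. Both $U_t+\tau L$ and $U_t-\tau L$ have range at most $\Delta$, because $\Theta$ is convex. Write the midpoints of their ranges as $u_0+\tau l_0$ and $u_0-\tau l_0$. Then $|(U_t-u_0)\pm\tau(L-l_0)|\le D$, that is,
\[
|U_t-u_0|\le D-\tau|L-l_0| .
\]
Let $\omega=\sigma'(h_t+U_t)/\sigma'(h_t+u_0)$. Then $w=\omega/E\omega$ and $|\log\omega|\le D-\tau|L-l_0|$. Bounding $\cosh$ by its chord on $[0,D]$ gives
\[
\omega^2+1=2\omega\cosh(\log\omega)\le2\omega\{\cosh D-\kappa(\Gamma-1)\tau|L-l_0|\}.
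\]
Take expectations, use $2(E\omega^2)^{1/2}\le E\omega^2+1$, and divide by $2E\omega$. With $v^2=\Var w$, this yields
\begin{equation}\label{eq:kant}
\sqrt{1+v^2}\le\sqrt{1+s^2}-\kappa(\Gamma-1)\tau\,E(w|L-l_0|).
\end{equation}

Since $EL=0$ and $Ew=1$, we have $\dot h_t=-E\{(w-1)(L-l_0)\}$. Also $|w-1|\le(\Gamma-1)w$. Hence $|\dot h_t|\le(\Gamma-1)E(w|L-l_0|)$. The function $v\mapsto\sqrt{1+v^2}$ is increasing and $1$-Lipschitz on $[0,\infty)$, so \eqref{eq:kant} implies $v\le s-\kappa\tau|\dot h_t|$. The Cauchy--Schwarz inequality gives $|\dot h_t|\le vS$. Combining the two, and using $\kappa\tau S\le1$,
\[
|\dot h_t|\le\frac{sS}{1+\kappa\tau S}\le sS\Big(1-\frac{\kappa\tau S}2\Big).
\]
As $\int_0^1\tau\,dt=1/4$, we obtain $|h_1-h_0|\le sS(1-\kappa S/8)$, and hence $|h_1-h_0|^2\le s^2(S^2-\kappa S^3/8)$.

Now average over the cells. With $W=\|\beta-\beta'\|_W$, we have $\sum_k\pi_kS_k^2=W^2$ and, by Jensen's inequality, $\sum_k\pi_kS_k^3\ge W^3$. Therefore $|h(\beta)-h(\beta')|_\pi\le sW(1-\kappa W/8)^{1/2}\le\Psi(W)$.
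\end{proof}

Write $\bar X\beta=(\beta^T\bar x_k)_k$, so that $|\bar X\beta|_\pi=\|\beta\|_B$. Let $P$ be the orthogonal projection onto the range of $\bar X$ with respect to $|\cdot|_\pi$.

\begin{lemma}\label{lem:step}
Run \eqref{eq:iterate} on a nonempty polyhedron $\mathcal C\subseteq\Theta$ in place of $\Theta$. For every $\beta^\circ\in\mathcal C$,
\[
\|\beta^{(j+1)}-\beta^\circ\|_B\le\Psi(\|\beta^{(j)}-\beta^\circ\|_W)+|PR(\beta^\circ)|_\pi .
\]
\end{lemma}

\begin{proof}
The vector $\bar X\beta^{(j+1)}$ is the nearest point to $Ph(\beta^{(j)})$ in the closed convex set $\bar X\mathcal C$, which contains $\bar X\beta^\circ$. Projection onto such a set does not increase distances. So the left side is at most
\[
|Ph(\beta^{(j)})-\bar X\beta^\circ|_\pi\le|h(\beta^{(j)})-h(\beta^\circ)|_\pi+|PR(\beta^\circ)|_\pi .
\]
Apply Lemma~\ref{lem:key}.
\end{proof}

A numerical error in a round simply adds to the right side of this bound.

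\subsection{Least favorable designs}

Let $\xi$ be a centered Bernoulli variable with success probability $p=1/(1+\Gamma)$. Its standard deviation is $\nu=\sqrt\Gamma/(1+\Gamma)$. Given $t\in(0,\Delta]$, $a>0$ and $b>0$, put
\[
U=-b+\Delta\xi,\qquad V=-b+(\Delta-t)\xi+a\nu t,\qquad A=\frac{U+V}2,\qquad Z=\frac{V-U}2 .
\]
Then $Z$ has mean $a\nu t/2$ and standard deviation $\nu t/2$. Let $y_U=E\sigma(U)$, $y_V=E\sigma(V)$ and $\alpha=\nu t\sqrt{1+a^2}$.

For $q=d-2\ge1$, let $e_1,\dots,e_q$ be the standard basis of $\R^q$. The design has two kinds of cells.
\begin{itemize}
\item For each $i\le q$ there are two \emph{paired cells} $(i,+)$ and $(i,-)$, each of weight $1/(4q)$. In cell $(i,\pm)$, the covariate is distributed as $(1,A,\pm Ze_i)$.
\item There are two one-point \emph{anchor cells}, $(1,-b,0)$ and $(1,-b-H,0)$, each of weight $1/4$. Here $H$ is any number with $H\ge2a\Delta$.
\end{itemize}
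Write coefficient vectors as $\beta=(\beta_0,\beta_A,\beta_1,\dots,\beta_q)$, and put $\beta^\theta=(0,1,\theta)$ for $\theta\in\{-1,1\}^q$. Under $\beta^\theta$ the log-odds in a paired cell are $U$ or $V$, so $\beta^\theta\in\Theta$. Cells $(i,+)$ and $(i,-)$ have rates $(y_V,y_U)$ if $\theta_i=1$, and $(y_U,y_V)$ otherwise. The anchor rates do not depend on $\theta$.

\begin{lemma}\label{lem:design}
\begin{enumerate}
\item[(i)] We have $\|\delta\|_B\ge a\|\delta\|_W$ for all $\delta$, and
\[
\|\beta-\beta^\theta\|^2\ge\frac{\alpha^2}{8q}\,\#\{i:\beta_i\theta_i\le0\}.
\]
Both statements remain true if half of each anchor's weight is moved to other one-point cells.
\item[(ii)] There is $a_t\in[s-t/(8\nu),\,s]$, not depending on $a$, such that $\logit y_V-\logit y_U\to\nu t(a-a_t)$ as $b\to\infty$.
\item[(iii)] Let $0<\lambda<s$ and $t=4\nu(s-\lambda)$. For all large $b$ there is $a\in(\lambda,s+1)$ with $y_U=y_V=:y$. For this $a$, the function $f(x)=E\sigma(A+xZ)$ equals $y$ only at $x=\pm1$. Both roots are simple, and $f\ge p/2>y$ outside a bounded interval.
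\end{enumerate}
\end{lemma}

\begin{proof}
(i) Cross terms cancel between cells $(i,+)$ and $(i,-)$. The anchors, with weight at least $1/8$ each, contribute at least $H^2\delta_A^2/16$ to $\|\delta\|_B^2$. Hence
\[
\|\delta\|_B^2\ge\frac{H^2}{16}\delta_A^2+\frac{a^2\nu^2t^2}{8q}\sum_{i=1}^q\delta_i^2,\qquad
\|\delta\|_W^2=\frac{\Var A}2\delta_A^2+\frac{\nu^2t^2}{8q}\sum_{i=1}^q\delta_i^2 .
\]
Both claims follow, since $\Var A\le\Delta^2/4$.

(ii) Let $\Lambda(x)=\log Ee^{x\xi}$. The limit is $\log(Ee^V/Ee^U)=\nu t(a-a_t)$, where
\[
a_t=\frac{\Lambda(\Delta)-\Lambda(\Delta-t)}{\nu t}.
\]
The bounds on $a_t$ follow from $\Lambda'(\Delta)=1/2-p=s\nu$ and $0\le\Lambda''\le1/4$.

(iii) Here $t<4\nu s=2Q<\Delta$ and $a_t\ge(s+\lambda)/2>\lambda$. By (ii), for large $b$ the difference $y_V-y_U$ is negative at $a=\lambda$ and positive at $a=s+1$. It therefore vanishes in between. Then $f(-1)=f(1)$, so $Z$ takes both signs.

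The set of $x$ for which both values of $A+xZ$ are negative is thus a bounded interval. It contains $[-1,1]$ when $b$ is large. On this interval $f$ is strictly convex. Outside it $f\ge p/2$, which exceeds $y$ when $b$ is large. The claims follow.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:id}}\label{app:id}

(a) Suppose $F(\beta)=F(\beta')$ with $\beta,\beta'\in\Theta$, and take $\ell=\logit F(\beta)$. Then $h(\beta)=\bar X\beta$ and $h(\beta')=\bar X\beta'$. For $\delta=\beta-\beta'$, the assumption $\rho(\D)\ge Q$ and Lemma~\ref{lem:key} give
\[
s\|\delta\|_W\le\|\delta\|_B\le s\|\delta\|_W-c_0\|\delta\|_W^2 .
\]
So $\|\delta\|_W=\|\delta\|_B=0$, and $\delta=0$.

Now let $\rho(\D)\ge\rho>Q$, and let $\ell$ and $\beta,\beta'\in\Theta$ be arbitrary. Projection does not increase distances, so the updates of $\beta$ and $\beta'$ differ in $\|\cdot\|_B$ by at most
\[
|h(\beta)-h(\beta')|_\pi\le s\|\delta\|_W\le\{s/\lambda(\rho)\}\|\delta\|_B .
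\]
This is the contraction. Moreover,
\[
|R(\beta)-R(\beta')|_\pi\ge\|\delta\|_B-s\|\delta\|_W\ge\big(\rho-s\sqrt{1-\rho^2}\big)\|\delta\| ,
\]
which is \eqref{eq:certificate}.

For sharpness, take the design above with $a=\lambda(\rho)$, $\beta=\beta^\theta$, $\beta'=\beta^{-\theta}$ and $\ell=\logit F(\beta)$. Then $\|\delta\|=\alpha/\sqrt2$ and $R(\beta)=0$. As $b\to\infty$, the intercept shift needed under $\beta'$ in each paired cell tends to $\pm\log(Ee^V/Ee^U)$, so $|R(\beta')|_\pi\to\nu t(a-a_t)/\sqrt2$. Letting $t\to0$ afterwards, the ratio $|R(\beta')|_\pi/\|\delta\|$ tends to $(a-s)/\sqrt{1+a^2}=\rho-s\sqrt{1-\rho^2}$.

(b) Use Lemma~\ref{lem:design}(iii) with $\lambda=\lambda(\rho)$. All $2^q$ vectors $\beta^\theta$ have the same rates, and $\rho(\D)\ge\rho$ by part (i).

(c) Start from a design of Lemma~\ref{lem:design}(iii) with $q=1$, and let $\beta^*=(0,1,1)$. The anchors determine $(\beta_0,\beta_A)$. Hence the population log-likelihood has exactly two global maximizers, $(0,1,\pm1)$.

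Add the one-point cells $(1,N,0)$ and $(1,0,N)$, each of weight $N^{-3/2}$, and rescale the other weights. On bounded sets the log-likelihood changes uniformly by $O(N^{-1/2})$. For large $N$ it therefore keeps a local maximum near $(0,1,-1)$. This maximum is not global, because the one-point cells now determine $\beta^*$.

The new cells add at least $N^{1/2}(\delta_A^2+\delta_1^2)/2-2N^{-3/2}\delta_0^2$ to $\|\delta\|_B^2$. The negative term is absorbed by the original positive definite form. Since $\|\delta\|_W^2$ is at most a constant times $\delta_A^2+\delta_1^2$, we get $\rho(\D)\to1$ as $N\to\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

Up to absolute constants, $\varphi(g,\eps)$ equals $\eps/(g+\sqrt\eps)$ for $g\ge0$, and $|g|+\sqrt\eps$ for $g<0$. Changing either argument by a bounded positive factor therefore changes $\varphi$ by a bounded factor. Concavity in the second argument gives $\varphi(g,\eta)\le(1+\eta/\eps)\varphi(g,\eps)$. Finally, $\varphi(g,\eps)\ge\eps/3$ when $|g|\le1$ and $\eps\le1$. Put $g=\rho-Q$.

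\paragraph{The deterministic bound.}
Let $\lambda_0=\min\{\lambda(\rho),s+1\}$ and $\gamma=\lambda_0-s$. Then $\gamma$ has the sign of $g$, and $c|g|\le|\gamma|\le C|g|$. Let $\eta=|PR(\beta^*)|_\pi$ and $W_j=\|\beta^{(j)}-\beta^*\|_W\le\Delta$. By B2 and Lemma~\ref{lem:step},
\[
W_{j+1}\le T(W_j),\qquad T(x)=\{\Psi(x)+\eta\}/\lambda_0 .
\]
The larger fixed point of $T$ is $W_*=\varphi(\gamma,4c_0\eta)/(2c_0)$. It satisfies
\[
T'(W_*)=1-\sqrt{\gamma^2+4c_0\eta}\,/\lambda_0\le1 .
\]
Put $x_j=(W_j-W_*)_+$. If $W_*\ge\Delta$, every $x_j$ is zero. Otherwise, since $T$ is increasing on $[0,\Delta]$,
\[
x_{j+1}\le T(W_*+x_j)-T(W_*)\le x_j-c_0x_j^2/\lambda_0 .
\]
So $1/x_j$ grows by at least $c_0/\lambda_0$ per step while $x_j>0$, and $x_j\le\lambda_0/(c_0j)$.

Lemma~\ref{lem:step} also gives $\|\beta^{(j)}-\beta^*\|\le W_j+sW_{j-1}+\eta$. For $0<\eps\le1$ and $j\ge1+1/\eps$, we conclude that
\begin{equation}\label{eq:det}
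\|\beta^{(j)}-\beta^*\|\le C(W_*+\eta+\eps)\le C(1+\eta/\eps)\,\varphi(g,\eps).
\end{equation}

It remains to bound $\eta$. Define $\Phi_k(x)=\logit E_k\sigma\{x+\beta^{*T}(X-\bar x_k)\}$. Then
\[
R_k(\beta^*)=\Phi_k^{-1}(\ell_k)-\Phi_k^{-1}(\logit y_k).
\]
Write $\bar\sigma$ for the expectation in the definition of $\Phi_k$. Then $\Phi_k'=E_k\{\sigma(1-\sigma)\}/\{\bar\sigma(1-\bar\sigma)\}$. This is at most $1$ by Jensen's inequality. It is at least $1/\Gamma$ because $1-\sigma\ge(1-\bar\sigma)/\Gamma$ throughout the cell. Also $|\Phi_k''|\le\Phi_k'+(\Phi_k')^2\le2$, since $|\sigma''|\le\sigma'$. Hence
\begin{equation}\label{eq:inverse}
|(\Phi_k^{-1})'|\le\Gamma,\qquad|(\Phi_k^{-1})''|\le2\Gamma^3 .
\end{equation}
In the setting of (a) this gives $\eta\le\Gamma\eps$, and \eqref{eq:det} proves (a).

\paragraph{The upper bound in (b).}
Let $S$ be binomial with mean $\mu$, and put $N=(S+1/2)/\mu$. We have
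\[
\frac1{S+1/2}\le\frac1{S+1}+\frac2{(S+1)(S+2)},
\]
and the two terms on the right have expectations at most $1/\mu$ and $2/\mu^2$. Thus $E(N+1/N-2)\le5/(2\mu)$. Both $\log^2N$ and $N-1-\log N$ lie between $0$ and $N+1/N-2$. So $E\log^2N\le5/(2\mu)$ and $|E\log N|\le2/\mu$.

Apply this to $m_k^{(1)}$ and $m_k^{(0)}$. By B3, the log-odds \eqref{eq:logit} satisfy
\[
E(\ell_k-\logit y_k)^2\le\frac5{M\pi_k},\qquad|E\ell_k-\logit y_k|\le\frac2{M\pi_k}.
\]
By \eqref{eq:inverse} and Taylor's theorem, both $\Var R_k(\beta^*)$ and $|ER_k(\beta^*)|$ are at most $C/(M\pi_k)$. The variables $\sqrt{\pi_k}R_k(\beta^*)$ are independent with variances at most $C/M$, and $P$ has rank at most $d$. Hence
\[
E\eta^2\le\frac{Cd}M+\frac C{M^2}\sum_k\frac1{\pi_k}\le\frac{Cd}M .
\]
Now use \eqref{eq:det} with $\eps=\sqrt{d/M}$. Summing B3 over $k$ gives $M\le m$, so $1+\sqrt m$ rounds suffice.

\paragraph{The lower bound in (b).}
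Let $\eps=\sqrt{d/M}$, $\lambda=\lambda(\rho)$ and
\[
G=\frac{\lambda-s}{\sqrt{1+\lambda^2}}=\frac{(1+s^2)(\rho+Q)}{\rho+s\sqrt{1-\rho^2}}\;g .
\]
The factor multiplying $g$ lies between $c$ and $C$. It therefore suffices to bound the risk below by $c\varphi_0$, where $\varphi_0=\varphi(G,\eps)$. Note that $\varphi_0\le2s+1$ and $\varphi_0(\varphi_0+2G)=\eps$.

Choose $t$ so that $\nu t\sqrt{1+\lambda^2}=c_1\varphi_0$, where $c_1=\min\{1/4,\ 4\nu^2,\ \nu\Delta/(2s+1)\}$. Then $t\le\Delta$. Take $a=\max(\lambda,a_t)$. By Lemma~\ref{lem:design}(i), B2 holds, and clearly $\alpha\ge c_1\varphi_0$. By the lower bound on $a_t$,
\[
0\le\nu t(a-a_t)\le\Big\{\nu t(\lambda-s)+\frac{t^2}8\Big\}_+\le c_1\varphi_0\Big(G+\frac{\varphi_0}2\Big)=\frac{c_1\eps}2 .
\]
By Lemma~\ref{lem:design}(ii), we can fix $b$ so large that $|\logit y_V-\logit y_U|\le c_1\eps$.

Let $v=\min\{y_U(1-y_U),y_V(1-y_V)\}$. Give each paired cell the total $m_k=\lceil M/(4qv)\rceil$, so that $M/(4q)\le m_kv\le M/(2q)$. Give the anchors totals large enough for B3. Since $\sum_k\pi_k^{-1}=8q^2+8\le8Md$, every $\beta^\theta$ yields a member of $\mathcal P(\rho,d,M)$.

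The Kullback--Leibler divergence between Bernoulli laws with log-odds $x$ and $x'$ is at most $(x-x')^2\max\sigma'/2$, where the maximum is taken between $x$ and $x'$. Here that maximum is at most $3v$. Changing one coordinate of $\theta$ affects two cells, so the divergence between the two laws of the table is at most
\[
3m_kv\,c_1^2\eps^2\le\frac{3c_1^2d}{2q}\le\frac12 .
\]
Assouad's lemma \citep[Theorem~2.12]{Tsybakov} states that, when neighboring vertices of $\{-1,1\}^q$ have divergence at most $1/2$, every estimator of $\theta$ makes at least $q/4$ expected sign errors at some vertex. By Lemma~\ref{lem:design}(i),
\[
\max_\theta E\|\hat\beta-\beta^\theta\|^2\ge\alpha^2/32\ge c_1^2\varphi_0^2/32 .
\]
This completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

We use three published results.
\begin{itemize}
\item If a randomized polynomial-time algorithm finds the satisfying assignment of every uniquely satisfiable Boolean formula, then $\mathrm{NP}=\mathrm{RP}$ \citep{Valiant}.
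\item If 3-SAT with at most one solution has randomized algorithms of time $O(2^{\delta n})$ for every $\delta>0$, then so does 3-SAT \citep{Calabro}.
\item For every $\delta>0$, a 3-CNF formula on $n$ variables can be written, in time $2^{\delta n}\mathrm{poly}(n)$, as a disjunction of at most $2^{\delta n}$ 3-CNF formulas on the same variables, each with $O_\delta(n)$ clauses \citep{Impagliazzo}.
\end{itemize}

\paragraph{The family.}
Take a circuit of NAND gates with exactly one satisfying assignment. Code true as $1$ and false as $-1$. For a gate with inputs $x_1,x_2$ and output $x_3$, introduce a new sign $x_4$ and the equation
\[
x_1+x_2+2x_3-x_4=1 .
\]
For each choice of inputs this has exactly one solution in signs, and in it $x_3$ is the output of the gate. Add an equation setting the circuit's output to $1$. Let $q_0$ be the number of variables so far.

Choose one input variable. Add $q_0$ copies of it, each tied to it by an equality. The result is a system of at most $q=2q_0$ equations $u^T\theta=z$, with integer entries and $\sum_i|u_i|\le5$. It has a unique solution $\theta^*\in\{-1,1\}^q$.

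Take the design of Lemma~\ref{lem:design}(iii) with $\lambda=\lambda(\rho)$ and a fixed large $b$. For each equation add the one-point cell $(1,0,u)$. These cells share a total weight of $1/4$, taken equally from the anchors. Put $\beta^*=\beta^{\theta^*}$. Then $K\le3d$ and $\rho(\D)\ge\rho$.

To make the entries rational, replace $p,t,b,H$ by nearby rationals, keeping $H\ge2(s+1)\Delta$. In the definitions of $U$ and $V$, replace $\Delta$ by a slightly smaller rational, and let $\nu$ be the new standard deviation of $\xi$. The proof of Lemma~\ref{lem:design}(i) is unaffected. The strict inequalities used for (iii) persist.

The shift $a\nu t$ that gives $y_U=y_V$ is then the root of a fixed increasing elementary function with positive derivative. Replace it by a rational approximation, computed by bisection, whose error is at most $2^{-d}$ and is also below a sufficiently small constant. We still have $a>\lambda$, and now $|y_U-y_V|\le2^{-d}$. Since $s-\lambda\ge Q-\rho$, we also have $\alpha\ge\nu t\ge c(Q-\rho)$.

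\paragraph{Proof of (a).}
In this part, constants depend on $\Gamma$ and $\rho$. We claim that there is $\eta_0>0$ such that, for every $\beta\in\R^d$,
\begin{equation}\label{eq:margin}
\eta:=\max_k|F_k(\beta)-F_k(\beta^*)|\le\eta_0\quad\Longrightarrow\quad\|\beta-\beta^*\|\le C\eta .
\end{equation}
The anchors give $|\beta_0|+|\beta_A-1|\le C\eta$. Cell $(i,+)$ then gives $|f(\beta_i)-f(\theta_i^*)|\le C\eta$. The cell of each equation gives $|\sum_iu_i\beta_i-z|\le C\eta$.

By Lemma~\ref{lem:design}(iii), there is a radius $r_0\le1/10$ such that $|f'|$ is bounded below within $r_0$ of $\pm1$, while elsewhere $f$ stays a fixed distance from $f(\pm1)$. These properties survive the small rounding of the shift. For small $\eta_0$, each $\beta_i$ is therefore within $r_0$ of a sign $\theta_i$. It follows that $|u^T\theta-z|\le1/2+C\eta<1$ for every equation. By integrality $\theta$ solves the system, so $\theta=\theta^*$.

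The lower bound on $|f'|$ now gives $|\beta_i-\theta_i^*|\le C\eta$. Every covariate vector in the design has bounded $\ell_1$ norm, so \eqref{eq:margin} follows. Taking $\eta=0$ proves uniqueness.

Let $\hat y_k=m_k^{(1)}/m_k$, and let $\mathrm{kl}$ denote the Bernoulli divergence. The chi-squared bound gives $E\,\mathrm{kl}(\hat y_k,y_k)\le1/m_k=K/m$. So with probability at least $0.99$,
\[
\sum_k\mathrm{kl}(\hat y_k,y_k)\le100K^2/m .
\]
On this event, the same bound holds with $F_k(\beta)$ in place of $y_k$ for every $\beta$ whose likelihood is at least that of $\beta^*$. Pinsker's inequality then gives $\eta\le15K/\sqrt m$. When $m\ge C'd^2$, \eqref{eq:margin} shows that all such $\beta$ lie within $C'd/\sqrt m$ of $\beta^*$. They form a compact set, so the likelihood attains its maximum there.

\paragraph{Proof of (b).}
The design is computable in polynomial time from the circuit and the chosen input. So are its cell rates, to within $O(2^{-d})$, without knowledge of $\theta^*$. They are $y_U$ in the paired cells, $\sigma(-b)$ and $\sigma(-b-H)$ in the anchors, and $\sigma(z)$ in the cell of the equation $u^T\theta=z$. Since $m$ is polynomial in $d$, the table can be simulated in polynomial time with total variation error $o(1)$.

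Choose $c$ in the theorem so that $c(Q-\rho)<\alpha/\sqrt{32}$. When the estimator succeeds, Lemma~\ref{lem:design}(i) shows that fewer than $q/4=q_0/2$ of its signs are wrong. A majority vote over the $q_0$ copies then gives the value of the chosen input. Repeat this $O(\log d)$ times for each input, take majorities, and check the resulting assignment on the circuit. This finds the satisfying assignment with high probability. With a time limit imposed, the procedure can also be run on unsatisfiable circuits, and it never accepts them.

A polynomial-time estimator therefore gives $\mathrm{NP}=\mathrm{RP}$, by the first result above.

For the last claim, sparsify a 3-CNF formula that has at most one solution. Each resulting formula has at most one solution and leads to $d=O_\delta(n)$. An estimator of time $2^{o(d)}$ would solve the original formula in time $2^{\delta n+o(n)}$, for every $\delta>0$. By the second result above, this contradicts the randomized exponential time hypothesis. \qed

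\subsection{Proof of Theorem~\ref{thm:list}}\label{app:list}

Choose coordinates that are orthonormal for $\|\cdot\|$ and that diagonalize $\|\cdot\|_B^2$. Let $z(\beta)\in\R^r$ collect the coordinates whose canonical correlations are below $\rho_0$. With $\lambda_0=\lambda(\rho_0)>s$ and $|\cdot|$ the Euclidean norm,
\[
\sqrt{1-\rho_0^2}\,|z(\delta)|\le\|\delta\|_W\le|z(\delta)|+\|\delta\|_B/\lambda_0 .
\]
The first inequality places $z(\Theta)$ in a ball of radius $C$. Partition $\R^r$ into cubes of side $\zeta/\sqrt r$. The unit ball has volume at most $(2\pi e/r)^{r/2}$, so at most $(C/\zeta)^r$ cubes meet that ball.

For each such cube, let $\mathcal C$ be the set of $\beta\in\Theta$ with $z(\beta)$ in the closed cube. If $r=0$, take the single set $\mathcal C=\Theta$. Linear programming finds a point of $\mathcal C$ or shows that it is empty. On each nonempty $\mathcal C$, run \eqref{eq:iterate} for $C\log(1/\zeta)$ rounds and put the last iterate on the list.

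Any $\beta\in\Theta$ belongs to one of these sets. For the iterates on that set, put $W_j=\|\beta^{(j)}-\beta\|_W$. The second inequality above and Lemma~\ref{lem:step} give
\[
W_{j+1}\le\zeta+\{sW_j+|R(\beta)|_\pi\}/\lambda_0 .
\]
Since $s/\lambda_0<1$ and $W_0\le\Delta$, the last two values of $W_j$ are at most $C\{|R(\beta)|_\pi+\zeta\}$. By Lemma~\ref{lem:step} again, the last iterate is within $C\{|R(\beta)|_\pi+\zeta\}$ of $\beta$ in $\|\cdot\|$.

Finally, Lemma~\ref{lem:key} shows that $R$ is $(1+s)$-Lipschitz on $\Theta$. This listed point therefore has residual at most $C\{|R(\beta)|_\pi+\zeta\}$. Taking the infimum over $\beta$ completes the proof. \qed

\end{document}
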